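# Corrected confidence intervals for secondary parameters when the stopping rule is unknown

Claude

*Autonomous unpublished manuscript*

**Abstract:** Confidence limits are constructed for the mean of a secondary response following a sequential test. They are computed from the secondary observations alone, in their order of arrival. Neither the stopping rule, nor the primary data, nor a parametric model is required. For a class of stopping times which includes the standard fully sequential tests, the coverage error is shown to be smaller than every power of the reciprocal sample size. This holds at the true parameter value, uniformly under moment conditions, and for discrete as well as continuous responses. The intervals are asymptotically as short as the naïve ones. For normal data, the leading effect of stopping is removed simply by giving half weight to the last $\sqrt N$ observations. It is also shown that dependence on the order of the data cannot be avoided.

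## 1. Introduction

Consider a trial which is stopped when a primary response crosses a boundary, after which a confidence interval is wanted for the mean of another response. If the responses are correlated and the sample size $N$ is of order $a$, then the usual one-sided limits have coverage errors of order $a^{-1/2}$. The size and sign of the error depend on the boundary and on the correlation. It is therefore natural to expect that whoever corrects the limits must know how the trial was stopped.

The existing corrections all use this knowledge. Whitehead [16] related the bias for a secondary parameter to that for the primary one, and confidence procedures for Gaussian processes were given by Whitehead, Todd and Hall [17] and Hall and Yakir [4]. Building on Woodroofe [18, 19], Weng and Coad [15] treated bivariate normal data with an unknown covariance matrix. Their coverage error is $o(1/a)$ in the very weak sense, that is, after integration against a smooth prior. For a linear boundary and under Cramér's condition, Keener [6] obtained an error close to $1/a$ without such averaging. Resampling methods, which simulate the stopping rule, were developed by Chuang and Lai [1], Lai, Su and Chuang [9] and Lai, Shih and Su [8].

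Methods which ignore the stopping rule have had to give something up. Its effect on likelihood inference at second order is discussed by Pierce and Bellio [12]. Confidence sequences [13] are valid under every rule, but they are conservative, and their length relative to the naïve interval is unbounded.

The present paper shows that the correction can be made, to all orders, without knowing the rule. We construct a single sequence of functions $L_n(Y_1,\ldots,Y_n)$ of the secondary responses such that $L_N$ has coverage error $O(a^{-K})$ for every $K$. It lies within $O(N^{\epsilon-1}\log N)$ of the naïve limit, where $\epsilon>0$ may be chosen arbitrarily small. The main requirement on $N$ is that shuffling all but the last few observations is very unlikely to change it. This holds for Lipschitz boundaries, with any number of primary responses and with estimated variances.

The method combines optional stopping with exchangeability. In inverse and fixed-cost sampling, all observations but the last are exchangeable, and omitting the last gives an unbiased estimator (Haldane [3], Pathak [11]). Keener [6] observed that a confidence interval should be centred at the sample mean less only half of its bias. Together, these facts suggest giving half weight to the final observations. To reach all orders, we construct a martingale whose average over permutations is nearly the indicator of noncoverage. The factor one half then arises as it does in the forward and backward decomposition of Lyons and Zheng [10]. No expansion for the distribution of the stopped process is needed.

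The limits are constructed in Section 2, where the main result, Theorem 3, is stated. Its conditions are verified for boundary-crossing tests in Section 3. Section 4 gives the half-weight interval for normal data, and Section 5 gives two lower bounds. Section 6 contains some remarks, and the proofs are in the appendix.

## 2. Confidence limits with an unknown stopping rule

### 2.1. The general method

Let $X=(X_1,X_2,\ldots)$ be a sequence of independent and identically distributed observations. Let $Y_j=y(X_j)$ be a real response with mean $\theta$ and variance $\sigma^2>0$, and let $N=N(X)$ be a stopping time for $X$. Both $N$ and the distribution of $X_1$ may depend on a design parameter $a$. A quantity is called *negligible* if it is $O(a^{-K})$ for every $K$ as $a\to\infty$.

Fix $0<\nu<\epsilon<1/2$ and put $k_n=\lceil n^\nu\rceil$. Let $\pi_nX$ be obtained from $X$ by applying an independent, uniformly distributed permutation to its first $n-k_n$ terms. The conditions are as follows:

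C1. for every $r$, $E|(Y_1-\theta)/\sigma|^r\le B_r$, where $B_r$ does not depend on $a$;

C2. $\eta a\le N\le a/\eta$ for a constant $\eta>0$;

C3. $\Delta_a=\sum_nP\{N(X)=n,\ N(\pi_nX)\ne n\}$ is negligible.

For the conclusions of Theorem 3, it clearly suffices that $N$ agree with such a stopping time outside an event of negligible probability.

All of the limits below are equivariant under changes of location and scale in $Y$, so we may take $\theta=0$ and $\sigma=1$ when studying them. Given symmetric functions $f_n$ and $g_n$ of $Y_1,\ldots,Y_n$, define the remainder

$$
r_n=f_n-\frac1n\sum_{i=1}^n\bigl\{f_{n-1}^{(i)}+Y_i\,g_{n-1}^{(i)}\bigr\},\tag{1}
$$

where the superscript means that $Y_i$ is omitted. Put $n_0=\lfloor\eta a/2\rfloor$.

**Lemma 1.** *Suppose that C1–C3 hold with $\theta=0$ and $\sigma=1$, and that $|f_n|+|g_n|\le Cn^C$ for some $C$. Then, with $M=N-k_N$,*

$$
E\Bigl(f_M+\sum_{i=M}^{N-1}g_iY_{i+1}\Bigr)-Ef_{n_0}-E\sum_{i=n_0+1}^Mr_i
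$$

*is negligible.*

The proof is in Appendix A.1. The stopping rule does not appear in (1). So it remains to solve a deterministic problem: to find $f_n$ close to the indicator of noncoverage, together with $g_n$, for which $r_n$ is very small.

### 2.2. The correction terms

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $\Phi(c)$ be the required level of an upper confidence limit. Write $\bar Y_n$ for the sample mean and $s_n^2=n^{-1}\sum(Y_i-\bar Y_n)^2$. When $s_n>0$, put

$$
e_i=\frac{Y_i-\bar Y_n}{s_n},\qquad b_{rn}=\frac1n\sum_{i=1}^ne_i^r .
$$

For a trial value $\vartheta$ of the mean, and with $\kappa=1/2-\epsilon$, let

$$
t_n=\frac{\sqrt n(\vartheta-\bar Y_n)}{s_n},\qquad h_n=\frac12n^{-\kappa}.
$$

The correction terms are functions of variables $t$, $h$ and $b=(b_3,b_4,\ldots)$. For such a function $F$, we write $F[n]$ for its value at $t=t_n$, $h=h_n$ and $b_r=b_{rn}$. Put

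$$
x=\frac{t-c\sqrt{1+h^2}}{h},\qquad \Omega=\frac{\sqrt{1+h^2}}{h}\,\phi(x).
$$

Let $\mathcal R$ be the ring of polynomials in $c,b_3,b_4,\ldots$ whose coefficients are infinitely differentiable functions of $h\in[0,1]$. The leading terms are

$$
F_0=\Phi(x),\qquad G_0=-\Bigl(\frac1{2h}+\frac{\kappa h}{1+h^2}\Bigr)\phi(x).\tag{2}
$$

**Proposition 2.** *For $j\ge1$ there are functions*

$$
F_j=\beta_j\Omega,\qquad G_j=h^{-j-1}Q_j(x)\phi(x),
$$

*with $\beta_j\in\mathcal R$ and $Q_j\in\mathcal R[x]$, having the following property. For $J\ge0$ and $\vartheta=0$, let*

$$
f_n=\sum_{j=0}^Jn^{-j/2}F_j[n],\qquad g_n=\frac1{s_n}\sum_{j=0}^Jn^{-(j+1)/2}G_j[n].\tag{3}
$$

*Then, for every sample with $s_n>0$ and $1+\max e_i^2\le n/2$,*

$$
|r_n|\le C\bigl(1+|t_n|+\max|e_i|\bigr)^Cn^{-(J+3)\epsilon},\tag{4}
$$

*where $C$ depends only on $J$, $\epsilon$ and a bound for $|c|$. Moreover, $\beta_1$ is a multiple of $b_3$ in $\mathcal R$.*

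The proof, in Appendix A.2, gives an explicit recursion for these functions.

### 2.3. The corrected limits

For a sample of size $n$, put $M=n-k_n$. If $M<2$ or $s_M=0$, set $L_n(c)=\bar Y_n$. Otherwise, define

$$
T_j(\vartheta)=M^{-j/2}F_j[M]+\sum_{i=M}^{n-1}i^{-(j+1)/2}G_j[i]\,\frac{Y_{i+1}-\vartheta}{s_i}.\tag{5}
$$

We regard these as functions of $x=x[M]$, which is an increasing affine function of $\vartheta$, on the interval $I=\{\vartheta:|x|\le\log n\}$. For $1\le j\le n$, the term $T_j$ is *retained* if

$$
|T_j|+|dT_j/dx|\le n^{-j\epsilon/2}\phi(x)\quad\text{throughout }I.\tag{6}
$$

Let $\Psi$ be the sum of $T_0$ and the retained terms.

Finally, list the $\Gamma_n$ distinct rearrangements of $(Y_1,\ldots,Y_M)$ in lexicographic order, and let $U$ be the rank of the observed one divided by $\Gamma_n$. Define

$$
L_n(c)=\sup\{\vartheta\in I:\Psi(\vartheta)\le U\},\tag{7}
$$

with the left endpoint of $I$ as the value when the set is empty. Here $U$ plays the part of the auxiliary variable of Stevens [14], and it is drawn from the order of the data as in Korn [7].

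**Theorem 3.** *Suppose that C1–C3 hold. Then, for every $K$,*

$$
P\{\theta\le L_N(c)\}=\Phi(c)+O(a^{-K}).\tag{8}
$$

*Further, outside an event of negligible probability,*

$$
\Bigl|L_N(c)-\bar Y_N-\frac{c\,s_N}{\sqrt N}\Bigr|\le C\sigma N^{\epsilon-1}\log N.\tag{9}
$$

*The constants depend only on $K,\nu,\epsilon,\eta$, the bounds in C1 and C3, and a bound for $|c|$. The same conclusions hold if $U$ is an independent uniform random variable.*

The proof is in Appendix A.3. With $z=\Phi^{-1}(1-\alpha/2)$, the interval

$$
\bigl(L_N(-z),\,L_N(z)\bigr]
$$

therefore misses $\theta$ on each side with probability $\alpha/2$, up to a negligible error. Its length relative to the naïve interval is $1+O_p(N^{\epsilon-1/2}\log N)$. The construction does not use even the value of $a$. No smoothness is assumed of the distribution, so binary responses are included, and $Y$ may be the primary response itself.

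## 3. Application to boundary-crossing tests

Let $W_j=w(X_j)\in\Re^d$ have mean $\mu$, and suppose that each moment of $\|W_1-\mu\|$ is bounded uniformly in $a$. Let $q$ be Lipschitz with constant $C_0$ on the ball of radius $\eta$ about $\mu$. Let $V_n$ be a symmetric function of $X_1,\ldots,X_n$ such that

$$
|V_n-nq(\bar W_n)|\le C_0
$$

whenever $\bar W_n$ lies in this ball. Let $\mathcal T$ be a set of inspection times with least element $m_0\ge\eta a$ and greatest element $m\le a/\eta$, and put

$$
N=\inf\{n\in\mathcal T:V_n\ge a\}\wedge m.\tag{10}
$$

**Proposition 4.** *If consecutive inspection times differ by at most $m_0^\nu/2$, then (10) satisfies C2 and C3.*

The proof is in Appendix A.4. Let $X_{1j}$ denote the primary response. Taking $W_j=X_{1j}$, with $q(y)=|y|$ or $q(y)=y^2$, gives the truncated sequential probability ratio test and the repeated significance test of [15]. Taking $W_j=(X_{1j},X_{1j}^2)$ covers the triangular test with estimated variance, provided that its initial sample size is proportional to $a$. Rules which depend on an estimated variance were left as an extension in [15].

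For these tests and normal data, (8) holds uniformly on compact parameter sets. This includes the points at which $\lim a/N$ is not differentiable, where the correction term of [15] is discontinuous.

## 4. The normal model

The leading term of (5) suggests a much simpler procedure. Let $l=\lfloor\sqrt n\rfloor$ and define

$$
L_n^*(c)=\frac{1}{n-l/2}\Biggl\{\sum_{j=1}^{n-l}Y_j+\frac12\sum_{j=n-l+1}^nY_j+c\,s_n\sqrt{n-3l/4}\Biggr\}.\tag{11}
$$

This is the ordinary fixed-sample limit for a weighted mean in which the last $l$ observations have half weight.

**Theorem 5.** *Suppose that $X_j$ is multivariate normal and that $Y_j$ is one of its components. Let $N$ be as in (10), with bounded gaps between inspections, and let $V_n$ be a function of the sample mean and sample covariance matrix of $X_1,\ldots,X_n$. Then, for every $p<3/4$,*

$$
P\{\theta\le L_N^*(c)\}=\Phi(c)+O(a^{-p}).
$$

The proof is in Appendix A.5. Thus the same weights remove the error of order $a^{-1/2}$ for every boundary and every covariance matrix. The two-sided interval is longer than the naïve one by the factor $1+1/(8\sqrt N)+O(1/N)$.

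## 5. Two lower bounds

The limits above depend on the order of the observations, and they require a condition such as C3. We now show that neither feature can be removed.

Let $(X_{1j},Y_j)$ have a fixed bivariate normal distribution with correlation $\gamma$, where $X_{1j}$ has mean $\theta_1>0$ and variance $\sigma_1^2$. Let $S_n=\sum_{j\le n}X_{1j}$ and $\tau_a=\inf\{n:S_n\ge a\}$. In this section, $L_n$ denotes any sequence of possibly randomised functions of the first $n$ pairs such that

$$
\sqrt n(L_n-\bar Y_n)/\sigma\to c\quad\text{in probability}.\tag{12}
$$

**Theorem 6.** *Suppose that (12) holds.*

(i) *If each $L_n$ is symmetric in the $n$ pairs, then*

$$
\limsup_{a\to\infty}\sqrt a\,\bigl|P(\theta\le L_{\tau_a})-P(\theta\le L_{\lceil a/\theta_1\rceil})\bigr|\ge\frac{|\gamma|\sigma_1\phi(c)}{2\sqrt{\theta_1}}.
$$

(ii) *Whether or not the $L_n$ are symmetric, there is a $c_0>0$ with the following property. For all large integers $a$ and all integers $1\le l\le a$, there are an $n\in[a,2a]$ and a stopping time $N$ with values in $\{n,n+l\}$ such that*

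$$
|P(\theta\le L_N)-\Phi(c)|\ge c_0\,l/a.
$$

The proof is in Appendix A.6. Both designs in (i) are covered by Theorem 3, since truncating $\tau_a$ at suitable multiples of $a$ changes it with negligible probability. So, when $\gamma\neq0$, no limit satisfying (12) which depends on the data only through the likelihood function has error $o(a^{-1/2})$ under both designs. The limits (7) and (11) do have this accuracy. Part (ii) shows that concentration of $N$ is not enough, since an unrestricted choice between two consecutive sample sizes already forces an error of order $1/a$.

## 6. Discussion

We have shown that, for boundary-crossing tests, the order of the secondary observations contains all that is needed to correct a confidence interval to arbitrary polynomial accuracy. The results concern actual coverage probabilities, with no averaging over the parameter. They allow variance-dependent stopping, several primary responses and binary data, which are three of the extensions proposed in [15].

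The results are asymptotic, and no numerical study is reported here. The higher terms in (5) involve high sample moments, so (11) is the natural procedure to examine first for moderate samples. Although (7) is formally nonrandomised, the rank $U$ acts as a randomiser, with an effect bounded by (9).

Group sequential tests with a fixed number of looks need not satisfy C3, and correlations which vary over time destroy the exchangeability used here. We also leave open the case of nonlinear functions of several means, for which there is no immediate analogue of the martingale increment $g_i(Y_{i+1}-\theta)$.

## Appendix A

Throughout, $\theta=0$, $\sigma=1$, $a$ is large, and $C$ denotes a constant which may change from line to line. Unless otherwise explained, tail bounds follow from a union bound, Markov's inequality and the inequality $E|\sum_1^n\xi_i|^r\le C_rn^{r/2}E|\xi_1|^r$, valid for $r\ge2$ and centred, independent and identically distributed $\xi_i$.

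### A.1. A Wald-type equation

Let $Z$ be a function of $X_1,\ldots,X_n$, and let $\bar Z$ be its average over permutations of the first $n-k_n$ observations. By exchangeability,

$$
E[\bar Z1_{\{N=n\}}]=E[Z1_{\{N(\pi_nX)=n\}}].
$$

The events $\{N(X)=n\}$ and $\{N(\pi_nX)=n\}$ have equal probabilities, so their symmetric difference has probability at most $2\Delta_a$. Hence

$$
\bigl|E[(Z-\bar Z)1_{\{N=n\}}]\bigr|\le(2\Delta_aEZ^2)^{1/2}.\tag{13}
$$

**Proof of Lemma 1.** Let $d_i=f_i-f_{i-1}-g_{i-1}Y_i-r_i$. Then

$$
f_M+\sum_{i=M}^{N-1}g_iY_{i+1}=f_{n_0}+\sum_{i=n_0+1}^Ng_{i-1}Y_i+\sum_{i=n_0+1}^M(r_i+d_i).
$$

The first sum on the right has mean zero, because $N$ is a bounded stopping time. By (1), the average of $d_i$ over permutations of the first $i$ observations is zero. The same is therefore true for permutations of the first $n-k_n$, whenever $i\le n-k_n$. Applying (13) to each such pair $(i,n)$ gives

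$$
\Bigl|E\sum_{i=n_0+1}^Md_i\Bigr|\le Ca^C\Delta_a^{1/2},
$$

which is negligible. □

### A.2. Construction of the correction terms

Let $\mathcal S=\partial_t-t$ be Stein's operator, and let $D=h\partial_h$, with $t$, $b$ and $c$ held fixed. For $r\ge1$, let $\mathcal D_r$ consist of the functions

$$
\sum_{p=0}^{r-1}\partial_t^p\{h^{-1}P_p(x)\phi(x)\},\qquad P_p\in\mathcal R[x].
$$

**Lemma 7.** *The following hold:*

(i) *$\mathcal D_r$ is preserved by $D$, by each $\partial/\partial b_v$, and by multiplication by $t$ or by an element of $\mathcal R$. Also $\partial_t\mathcal D_r\subseteq\mathcal D_{r+1}$, and each element of $\mathcal D_r$ has the form $h^{-r}Q(x)\phi(x)$ with $Q\in\mathcal R[x]$.*

(ii) *Each $H\in\mathcal D_{r+1}$ can be written as $\mathcal SG+\beta\Omega$, with $G\in\mathcal D_r$ and $\beta\in\mathcal R$.*

(iii) *$DF_0=h(1+h^2)^{-1}\mathcal S\{\phi(x)\}$ and $D\Omega=-(1+h^2)^{-1/2}\mathcal S\{x\phi(x)\}$.*

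*Proof.* We have

$$
t=c\sqrt{1+h^2}+hx,\qquad \partial_tx=1/h,\qquad Dx=-x-ch/\sqrt{1+h^2}.
$$

Part (i) follows, since $D$ commutes with $\partial_t$ and $t\partial_t^pF=\partial_t^p(tF)-p\partial_t^{p-1}F$.

For (ii), repeated use of $\partial_tF=\mathcal SF+tF$ shows that $H$ differs from an element of $\mathcal S\mathcal D_r$ by an element $h^{-1}P(x)\phi(x)$ of $\mathcal D_1$. For $Q\in\mathcal R[x]$, we have $Q\phi\in\mathcal D_1$ and

$$
\mathcal S(Q\phi)=h^{-1}\bigl[Q'-\{(1+h^2)x+ch\sqrt{1+h^2}\}Q\bigr]\phi .
$$

Since $1+h^2$ is invertible in $\mathcal R$, subtracting such terms reduces the degree of $P$ to zero. Taking $Q=1$ and $Q=x$ in the same formula verifies (iii). □

**Proof of Proposition 2.** Put $\delta=n^{-1/2}$, and let primes denote the values obtained after deleting an observation with standardised residual $e$. Let $R=\{1-\delta^2(1+e^2)\}^{-1/2}$, and let $u$ be the deleted observation divided by $s'$. Direct calculation gives $s/s'=(1-\delta^2)R$ and

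$$
\begin{aligned}
t'&=R\sqrt{1-\delta^2}\,\{(1-\delta^2)t+\delta e\},\\
h'&=h(1-\delta^2)^{-\kappa},\\
u&=(1-\delta^2)R\,(e-\delta t),\\
b_r'&=\frac{R^r}{1-\delta^2}\Bigl\{\sum_{v=0}^r\binom rv(1-\delta^2)^{r-v}(\delta^2e)^vb_{r-v}-\delta^2e^r\Bigr\},
\end{aligned}\tag{14}
$$

where $b_0=b_2=1$ and $b_1=0$. The quantity subtracted in (1) is the average, over $e=e_1,\ldots,e_n$, of

$$
\sum_{j=0}^J\Bigl[\delta^j\bigl\{(1-\delta^2)^{-j/2}F_j(t',h',b')\bigr\}+\delta^{j+1}\bigl\{(1-\delta^2)^{-(j+1)/2}u\,G_j(t',h',b')\bigr\}\Bigr].\tag{15}
$$

Expand the two expressions in braces in powers of $\delta$, holding $t,h,b,e$ fixed. Averaging replaces $e^r$ by $b_r$. Denote the averaged coefficients of $\delta^l$ by $\mathcal A_{jl}F_j$ and $\mathcal B_{jl}G_j$. By the chain rule, $\mathcal A_{jl}$ and $\mathcal B_{jl}$ are sums of products of $\partial_t$, $D$ and the $\partial/\partial b_r$, with coefficients polynomial in $t$ and $b$. Each product contains $\partial_t$ at most $l$ times.

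From (14),

$$
\begin{aligned}
t'&=t+\delta e+\delta^2(e^2/2-1)t+\delta^3e^3/2+\cdots,\\
u&=e-\delta t+\delta^2e(e^2-1)/2+\cdots,\\
b_r'&=b_r+\delta^2\{r(e^2-1)b_r/2+b_r+reb_{r-1}-e^r\}+\cdots.
\end{aligned}
$$

The last expression in braces averages to zero. Hence $\mathcal A_{j0}$ is the identity, $\mathcal A_{j1}=\mathcal B_{j0}=0$, and

$$
\mathcal A_{j2}=\frac j2+\kappa D+\frac12\mathcal S\partial_t,\qquad \mathcal B_{j1}=\mathcal S.
$$

The terms $\mathcal A_{j0}F_j$ cancel $f_n$ in (1). So the expansion of $r_n$ vanishes up to and including order $\delta^{J+2}$ if, for $0\le j\le J$,

$$
\Bigl(\frac j2+\kappa D+\frac12\mathcal S\partial_t\Bigr)F_j+\mathcal SG_j+H_j=0,\tag{16}
$$

where

$$
H_j=\sum_{i<j}(\mathcal A_{i,j+2-i}F_i+\mathcal B_{i,j+1-i}G_i).
$$

By Lemma 7(iii), the functions (2) solve (16) for $j=0$, and $G_0\in\mathcal D_1$. Now let $j\ge1$. Suppose that $G_i\in\mathcal D_{i+1}$ for $i<j$ and that $F_i\in\mathcal D_1$ for $1\le i<j$. For $l\ge1$, every term of $\mathcal A_{0l}$ contains a derivative, and both $\partial_tF_0$ and $DF_0$ lie in $\mathcal D_1$. Thus $\mathcal A_{0l}F_0\in\mathcal D_l$, and Lemma 7(i) gives $H_j\in\mathcal D_{j+2}$.

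Write $H_j=\mathcal S\tilde G_j+\tilde\beta_j\Omega$ as in Lemma 7(ii), and define

$$
\begin{aligned}
\beta_j(h)&=-\int_0^\infty \exp(-jv/2)\,\tilde\beta_j\{h\exp(-\kappa v)\}\,dv,\qquad F_j=\beta_j\Omega,\\
G_j&=-\tilde G_j-\frac12\partial_tF_j+\frac{\kappa\beta_j\,x\phi(x)}{\sqrt{1+h^2}}.
\end{aligned}
$$

Then $\beta_j\in\mathcal R$, $(j/2+\kappa D)\beta_j=-\tilde\beta_j$ and $G_j\in\mathcal D_{j+1}$. Equation (16) follows from Lemma 7(iii), which completes the induction. The expansions above also give

$$
H_1=\frac{b_3}{2}\Bigl\{\Bigl(\partial_t+t\partial_t^2+\frac13\partial_t^3\Bigr)F_0+(1+t\partial_t+\partial_t^2)G_0\Bigr\},
$$

so that $\beta_1$ is a multiple of $b_3$.

It remains to bound the Taylor remainders. Put $\Lambda=1+|t|+\max|e_i|$, so that $|b_r|\le\Lambda^r$. As $\delta$ ranges over $[0,n^{-1/2}]$, we have $R\le\sqrt2$ and $h\le h'\le1/2$. Each fixed derivative of $t'$, $b_r'$, $u$ and $\log(h'/h)$ is then at most $C\Lambda^C$ in absolute value.

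By Lemma 7(i), for $l\ge1$ the $l$th derivatives of the two expressions in braces in (15) are therefore bounded by $C\Lambda^Ch^{-j-l}$ and $C\Lambda^Ch^{-j-1-l}$. Use Taylor's theorem with remainders of orders $l=J+3-j$ and $l=J+2-j$, respectively. The total remainder is at most $C\Lambda^C(n^{-1/2}/h_n)^{J+3}$, which is (4). □

### A.3. Proof of Theorem 3

Two lemmas are needed. Fix $K$ and choose $J$ with $J\epsilon\ge2K+2$. Let $\tilde f_n$ and $\tilde g_n$ equal the functions (3) when $s_n\ge1/2$, and zero otherwise. This truncation is used only in the proof. Put

$$
\tilde\Psi=\tilde f_M+\sum_{i=M}^{N-1}\tilde g_iY_{i+1},\qquad M=N-k_N .
$$

**Lemma 8.** *We have $E\tilde\Psi=1-\Phi(c)+O(a^{-K})$ and $E\tilde\Psi^2\le Ca^C$.*

*Proof.* Since $|b_{rn}|\le n^{r/2}$, we have $|\tilde f_n|+|\tilde g_n|\le Cn^C$. This gives the second statement.

Let $\tilde r_n$ be the remainder (1) for the truncated functions. The event $\{s_n\ge3/4,\ 1+\max e_i^2\le n/2\}$ fails with probability smaller than every power of $1/n$. On this event, deleting an observation leaves $s'\ge s_n/\sqrt2>1/2$, and so $\tilde r_n=r_n$. Moreover, on this event,

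$$
1+|t_n|+\max|e_i|\le C(1+\sqrt n|\bar Y_n|+\max|Y_i|),
$$

and each fixed moment of the right side is $O(n)$. Using (4) on the event and the Cauchy–Schwarz inequality off it, we obtain $E|\tilde r_n|\le Cn^{1-(J+3)\epsilon}$. Hence

$$
\sum_{n>n_0}E|\tilde r_n|=O(a^{-K}).\tag{17}
$$

Now hold the distribution fixed and let $n\to\infty$. Then $t_n$ is asymptotically standard normal and $h_n\to0$, while the terms of $\tilde f_n$ with $j\ge1$ have expectations $O(n^{-\epsilon})$. So $E\tilde f_n\to1-\Phi(c)$. Since $E\tilde f_n-E\tilde f_{n-1}=E\tilde r_n$, (17) gives $E\tilde f_{n_0}=1-\Phi(c)+O(a^{-K})$. The result follows from Lemma 1 and (17). □

Choose $0<\zeta<\min(\epsilon-\nu,1/8)$ and put $\omega=a^{\nu+\zeta-\epsilon}$. Let $\mathcal G$ be the event that $|Y_i|\le a^\zeta$ for all $i\le a/\eta$ and that, for $n_0\le i\le a/\eta$,

$$
|\bar Y_i|\le a^{\zeta-1/2},\qquad 1/2\le s_i\le2,\qquad |b_{ri}|\le C .
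$$

Here $r$ ranges over the finitely many indices which occur in (3). For a suitable $C$, the complement of $\mathcal G$ has negligible probability.

**Lemma 9.** *On $\mathcal G$, the following hold uniformly for $\eta a\le n\le a/\eta$, where primes denote derivatives with respect to $x=x[M]$.*

(i) *Throughout $I$, for $1\le j\le J$,*

$$
\begin{aligned}
|T_0-\Phi(x)|+|T_0'-\phi(x)|&\le C\omega(\log a)^C\phi(x),\\
|T_j|+|T_j'|&\le Ca^{-j\epsilon}(\log a)^C\phi(x).
\end{aligned}
$$

(ii) *If $|x|\ge\log n$ at $\vartheta=0$, then $\sum_{j\le J}T_j(0)-1_{\{x>0\}}$ is negligible.*

*Proof.* For $M\le i\le n$,

$$
\bar Y_i-\bar Y_M=O(a^{\nu+\zeta-1}),\qquad s_i-s_M=O(a^{\nu+2\zeta-1}).
$$

For $\vartheta\in I\cup\{0\}$, we have $|t_M|\le Ca^\zeta$. It follows that

$$
t_i-t_M=O(a^{\nu+\zeta-1/2}),\qquad x[i]=\{1+O(a^{\nu-1})\}x+O(\omega).\tag{18}
$$

On $I$, therefore, $\phi(x[i])\le2\phi(x)$ and $dx[i]/dx\le2$. Also $|Y_{i+1}-\vartheta|\le Ca^\zeta$ and $d\vartheta/dx\le1$.

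The sum in (5) has $O(a^\nu)$ terms, and $i^{-1/2}/h_i=2i^{-\epsilon}$. By the form of $G_j$, this sum and its derivative are bounded by

$$
C\omega a^{-j\epsilon}(\log a)^C\phi(x).\tag{19}
$$

The first term in (5) is $\Phi(x)$ when $j=0$. For $j\ge1$, it is $\phi(x)$ multiplied by a factor which does not depend on $x$ and is $O(a^{-(j-1)/2-\epsilon})=O(a^{-j\epsilon})$. This proves (i).

In (ii), (18) gives $|x[i]|\ge(\log n)/2$ for all $i$. So every term containing $\phi(x[i])$ is negligible, as is $\Phi(x)-1_{\{x>0\}}$. □

**Proof of Theorem 3.** On $\mathcal G$, every point of $I$ is within $Ca^{\epsilon-1}\log a$ of $\bar Y_N+cs_N/\sqrt N$, by (18). This proves (9).

By Lemma 9(i), the terms $T_1,\ldots,T_J$ are retained on $\mathcal G$. By (6), the sum of the later retained terms and its derivative are $O(a^{-K})\phi(x)$. Thus, on $I$,

$$
\Psi'=\phi(x)\{1+o(1)\},\qquad \Psi=\Phi(x)+o\{\phi(x)/\log a\}.
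$$

Since $\Phi(-|x|)\ge\phi(x)/(1+|x|)$, the function $\Psi$ is strictly increasing on $I$, with values in $(0,1)$.

Let $p_n$ be the conditional probability that $L_n(c)<0$, given the data, when $U$ is an independent uniform variable. Evaluate $x$ at $\vartheta=0$. On $\mathcal G$, we have $p_N=\Psi(0)$ if $-\log N<x\le\log N$, and $p_N=1_{\{x>0\}}$ otherwise. Also $\tilde\Psi=\sum_{j\le J}T_j(0)$ on $\mathcal G$. Together with Lemma 9(ii), these facts give $p_N=\tilde\Psi+O(a^{-K})$ on $\mathcal G$. By Lemma 8,

$$
Ep_N=1-\Phi(c)+O(a^{-K}),
$$

which is (8) for independent $U$.

Now let $U$ be the normalised rank, and put $Z=1_{\{L_n(c)<0\}}-p_n$. Both $I$ and $\Psi$ are symmetric in $Y_1,\ldots,Y_M$, and (7) is nondecreasing in $U$. Under a uniform permutation of these observations, $U$ is uniform on $\{1/\Gamma_n,2/\Gamma_n,\ldots,1\}$. Hence $|\bar Z|\le1/\Gamma_n$. By (13), it suffices to show that $E(1/\Gamma_n)$ is negligible.

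By the Cauchy–Schwarz inequality and C1,

$$
p_*=P(Y_1\ne Y_2)\ge4/E(Y_1-Y_2)^4
$$

is bounded away from zero. If $v$ of the pairs $(Y_{2i-1},Y_{2i})$ with $2i\le M$ have unequal members, then $\Gamma_n\ge2^v$. So $E(1/\Gamma_n)\le(1-p_*/2)^{\lfloor M/2\rfloor}$, as required. □

### A.4. Proof of Proposition 4

Condition C2 is immediate. Put $\ell=m_0^\nu/2$. Let $\mathcal E$ be the event that every block of at least $\ell$ consecutive terms of $W_1,\ldots,W_m$ has its mean within $\min\{\eta,\eta/(8C_0)\}$ of $\mu$. Its complement has negligible probability.

Suppose that $\mathcal E$ occurs, that $m_0\le i$ and $i+\ell\le j\le m$, and that $V_i\ge a$. Then $q(\bar W_i)\ge(a-C_0)/m\ge\eta/2$. Also $j(\bar W_j-\bar W_i)=\sum_{v=i+1}^j(W_v-\bar W_i)$ has norm at most $(j-i)\eta/(4C_0)$. Therefore

$$
\begin{aligned}
V_j-V_i&\ge(j-i)q(\bar W_i)-C_0\,j\|\bar W_j-\bar W_i\|-2C_0\\
&\ge\ell\eta/4-2C_0>0.
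\end{aligned}\tag{20}
$$

For $n\in\mathcal T$, let $A_n$ be the event that $V_j<a$ for all $j\in\mathcal T\cap[n-k_n,n)$ and, if $n<m$, that $V_n\ge a$. This event contains $\{N=n\}$ and is invariant under $\pi_n$.

On $A_n\setminus\{N=n\}$, we have $V_i\ge a$ for some inspection time $i<n-k_n$. The inspection time $j$ preceding $n$ satisfies $j\ge n-\ell$. Since $k_n\ge2\ell$, it follows that $V_j<a$ and $j-i\ge\ell$. By (20), this is impossible on $\mathcal E$. Thus

$$
\{N=n\}\subseteq A_n\subseteq\{N=n\}\cup\mathcal E^c.\tag{21}
$$

If $N(X)=n$ and $N(\pi_nX)\ne n$, then $\pi_nX\in\mathcal E^c$. So $\Delta_a\le mP(\mathcal E^c)$, which is negligible. □

### A.5. Proof of Theorem 5

We use Appendix A.3 with $\epsilon=1/4$, $K=1$, and $\nu$ and $\zeta$ small. Proposition 4 applies for every $\nu>0$. Now $\omega=a^{\nu+\zeta-1/4}$, and all functions are evaluated at $\vartheta=0$. Since $EY_1^3=0$, we may add the conditions $|b_{3i}|\le a^{-1/4}$ to $\mathcal G$.

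For fixed $n$, put $M=n-k_n$ and $l'=l-k_n$, and define

$$
\xi=-\frac{\sum_{j=n-l+1}^M(Y_j-\bar Y_M)}{s_M\sqrt{l'(1-l'/M)}},\qquad
v=\frac{\sum_{j=M+1}^nY_j}{2s_Mh_M\sqrt M}.
$$

The inequality $L_n^*(c)<0$ is equivalent to

$$
\frac{\sqrt{l'(M-l')}}{2(M-l'/2)}\,\xi<t_M-\frac{Mh_Mv}{M-l'/2}-c\,\frac{s_n}{s_M}\,\frac{\sqrt{M(n-3l/4)}}{M-l'/2}.
$$

Write this as $\xi<x_n^*$. The coefficient of $\xi$ is $h_M\{1+O(a^{\nu-1/2})\}$. On $\mathcal G$, we have $v=O(\omega)$, and the last term subtracted is $c\sqrt{1+h_M^2}+O(a^{\nu+2\zeta-1})$. Hence

$$
x_n^*=\{1+O(\omega^2)\}x-v+O(\omega^2).\tag{22}
$$

Let $\mathcal H_n$ be generated by $X_{M+1},\ldots,X_n$ and the sample mean and covariance matrix of $X_1,\ldots,X_M$. Both $x_n^*$ and the event $A_n$ in (21) are $\mathcal H_n$-measurable. Orthogonal transformations of $\Re^M$ which fix $(1,\ldots,1)'$, applied to all components simultaneously, preserve these statistics and the distribution of the sample. So, given $\mathcal H_n$, the variable $\xi/\sqrt M$ is distributed as a coordinate of a uniform unit vector in $\Re^{M-1}$.

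A coordinate of a uniform point on the sphere of radius $\sqrt d$ in $\Re^d$ is within $O(1/d)$ of the standard normal distribution in total variation [2]. Thus $P(\xi<x_n^*\mid\mathcal H_n)=\Phi(x_n^*)+O(1/a)$. Summing over $n$ and using (21), we obtain

$$
P\{L_N^*(c)<0\}=E\Phi(x_N^*)+O(1/a).\tag{23}
$$

Next, we compare $\Phi(x_N^*)$ with $\tilde\Psi$ on $\mathcal G$. If $|x|>\log N$, their difference is negligible, by (22) and Lemma 9(ii). If $|x|\le\log N$, then (2), (18) and (22) show that both $T_0$ and $\Phi(x_N^*)$ equal

$$
\Phi(x)-v\phi(x)+O(\omega^2).
$$

Also $T_1=O(\omega^2)$, by (19) and because $\beta_1$ is a multiple of $b_3$. For $2\le j\le J$, Lemma 9(i) gives $T_j=O(\omega^2)$. So (23) and Lemma 8 yield

$$
\bigl|P\{0\le L_N^*(c)\}-\Phi(c)\bigr|\le C\omega^2P(|x|\le\log N)+O(1/a).
$$

Finally, let $d=Ca^{-1/4}\log a$ with $C$ sufficiently large. By (9) and (18), outside an event of negligible probability we have $L_N(c-d)\le L_N(c+d)$, and $|x|\le\log N$ implies $L_N(c-d)<0\le L_N(c+d)$. Theorem 3, which is uniform in $c$, now gives $P(|x|\le\log N)=O(d)$. The coverage error is therefore $O(a^{-3/4+2\nu+2\zeta}\log a)$, and $\nu$ and $\zeta$ may be taken arbitrarily small. □

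### A.6. Proof of Theorem 6

Let $\psi_n$ be the conditional probability that $0\le L_n$, given the data, and put $Z_n=\sqrt n\bar Y_n$. By (12),

$$
\psi_n-1_{\{Z_n\ge-c\}}\to0\quad\text{in }L^2.\tag{24}
$$

Consider (i). By rescaling $X_{1j}$ and $a$, we may suppose that $\theta_1=1$. Let $(Z',Z)$ have the distribution of $((S_n-n)/\sqrt n,Z_n)$, which does not depend on $n$, and put

$$
\chi=E[Z'1_{\{Z\ge-c\}}]=\gamma\sigma_1\phi(c).
$$

Write $S_n^*=\max_{0\le j\le n}S_j$. Since $\tau_a=n$ exactly when $S_{n-1}^*<a\le S_n^*$,

$$
\int_0^A\psi_{\tau_a}\,da=\sum_n\psi_n(S_n^*-S_{n-1}^*)1_{\{S_n\le A\}}+\rho_A,
$$

where $0\le\rho_A\le X_{1,\tau_A}$. By Wald's equation, $E\rho_A^4\le E\tau_A\,EX_{11}^4=O(A)$, and so $E\rho_A=o(\sqrt A)$.

By an identity of Kac [5], the average of $S_n^*-S_{n-1}^*$ over permutations of the first $n$ observations is $S_n^+/n$. Indeed, the difference vanishes if $S_n\le0$. Otherwise, $S_n^*$ equals $X_{11}$ plus the value of $S_{n-1}^*$ computed from observations $2,\ldots,n$. Since $\psi_n$ is symmetric and $\sum_nE(S_n^-/n)<\infty$, it follows that

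$$
\begin{aligned}
\int_0^AE(\psi_{\tau_a}-\psi_{\lceil a\rceil})\,da
={}&\sum_{n\le A}E\Bigl[\psi_n\Bigl(\frac{S_n}n-1\Bigr)\Bigr]\\
&+\sum_nE\Bigl[\psi_n\frac{S_n}n\bigl(1_{\{S_n\le A\}}-1_{\{n\le A\}}\bigr)\Bigr]+o(\sqrt A).
\end{aligned}
$$

By (24), the $n$th term of the first sum is $\{\chi+o(1)\}/\sqrt n$. So this sum is $2\chi\sqrt A+o(\sqrt A)$.

In the second sum, write $n=A+u\sqrt A$. For $u\ne0$, the summand converges to

$$
E\bigl[1_{\{Z\ge-c\}}(1_{\{Z'\le-u\}}-1_{\{u\le0\}})\bigr],
$$

whose integral over $u$ is $-\chi$. By the Cauchy–Schwarz inequality, the summand is bounded, for $A\ge1$, by

$$
C\,P(|S_n-n|\ge|n-A|)^{1/2}\le C\exp\Bigl\{-\frac{u^2}{4\sigma_1^2(1+|u|)}\Bigr\}.
$$

Dominated convergence shows that the second sum is $-\chi\sqrt A+o(\sqrt A)$. The integral is therefore $\chi\sqrt A+o(\sqrt A)$. Since $\int_0^Aa^{-1/2}da=2\sqrt A$, part (i) follows.

For (ii), let $\mathcal F_n$ be generated by the first $n$ pairs. Put $p=\lceil a/l\rceil$ and $n_i=a+il$, so that $2a\le n_p\le3a$. With $\rho=\sqrt{a/n_p}$,

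$$
P(Z_{n_p}\ge-c\mid\mathcal F_a)=\Phi\Bigl(\frac{c+\rho Z_a}{\sqrt{1-\rho^2}}\Bigr).
$$

This is bounded away from zero and one when $|Z_a|\le1$. So, by (24), there is a $c_1>0$ such that, for large $a$,

$$
c_1\le E\bigl|E(\psi_{n_p}\mid\mathcal F_a)-\psi_a\bigr|\le\sum_{i=0}^{p-1}E|\Xi_i|,
$$

where $\Xi_i=E(\psi_{n_{i+1}}\mid\mathcal F_{n_i})-\psi_{n_i}$. Choose $i$ with $E|\Xi_i|\ge c_1/p\ge c_1l/(2a)$.

Consider the two stopping times with values in $\{n_i,n_{i+1}\}$ which continue to $n_{i+1}$ when $\Xi_i>0$ and when $\Xi_i\le0$, respectively. Their coverage probabilities differ by $E|\Xi_i|$. So one of them differs from $\Phi(c)$ by at least $c_1l/(4a)$. □
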